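# On the protection network of Ouveysi and Wirth: A short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouveysi and Wirth synthesize a protection network from a modified maximum spanning tree. Their main result states that this network carries, on direct and two-link paths, the traffic of any two failed links that are not both in the tree. We give a short proof of every true instance of this statement. When neither link is in the tree, it holds as published. When one link is in the tree, it can be false, and we give a counterexample for every number of nodes $n\ge4$. We show that it holds with exactly one kind of exception, caused by a four-node star in the synthesis. Adding capacity to at most $n/4$ links, and at most one twelfth to the total capacity, removes all exceptions.

*Keywords:* Survivability; Network synthesis; Two-commodity flow; Dynamic routing

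## 1. Introduction

When links of a fully meshed communication network fail, their traffic can be diverted to a separate protection network on the same nodes. If the diverted traffic is restricted to direct and two-link paths, the designer must provide enough capacity on such paths for every failure under consideration.

Gomory and Hu [1] found a network of least total capacity for one failure and unrestricted paths, by decomposing a maximum spanning tree into uniform trees. Gibbens and Kelly [2] adapted this method to paths of at most two links. For two failures, Ouveysi and Wirth gave fast heuristics in [3], and in [4] the construction studied here. Hassin and Levin [5] later characterized the feasible solutions of a non-simultaneous two-commodity model and reduced its linear program. Kabadi, Chandrasekaran and Nair [6] studied two-commodity synthesis with integer capacities.

Theorems 1 and 2 of [4] together state that the constructed network handles any two failed links that are not both in the tree. We know of no proof other than the one offered there, which runs through cases on the relative positions of the failed links, their cycles in the tree and a connecting path.

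We regard the network as a stack of layers and give the two failed links disjoint intervals of layers. This proves Theorem 1 of [4] and three of the four sub-cases of its Theorem 2 at once. One inequality settles the last sub-case. In that sub-case **the published Theorem 2 is false**, so it cannot be proved as printed. We prove it for every pair of links for which it is true, and then obtain its unrestricted conclusion for a repaired network. The repair changes nothing when the published statement already holds. No earlier result is assumed in the proofs.

## 2. The protection network

### 2.1. Preliminaries

Let $G=(V,E)$ be the complete graph on $n$ nodes, with a requirement $r_e\ge0$ on each link $e$. We write $ij$ for the link between nodes $i$ and $j$, and $ivj$ for the two-link path through $v$. A protection network assigns a capacity to each link of $E$. As in [4], protection links do not fail, and capacities and flows may be fractional.

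**Definition 1.** A protection network *carries* two distinct links $e,f$ if it can simultaneously route $r_e$ between the ends of $e$ and $r_f$ between the ends of $f$, on paths of at most two links. The total flow on each link, in both directions together, must not exceed its capacity.

Let $T\subseteq E$ be any spanning tree of maximum total requirement. For $e\in E$, let $P(e)$ be the path in $T$ joining the ends of $e$.

### 2.2. Network synthesis algorithm

The network $\tilde G$ of [4] is built from zero capacities as follows.

**Step 1** (Procedure A of [4]). Give each $e\in T$ the value
$$
\bar r_e=r_e+\max\{r_f:\ f\notin T,\ \text{and either } e\in P(f)\text{ or } f \text{ shares an end with } e\},\tag{1}
$$
where an empty maximum is zero.

**Step 2.** In the forest of tree links with positive value, choose a link of least value $\delta$, and let $B$ be the node set of its component. Add capacity $\delta/(|B|-1)$ to every link with both ends in $B$, and subtract $\delta$ from the value of every tree link of the component. Repeat until all values are zero.

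We describe the resulting capacities $c_{uv}$ in closed form.

**Definition 2.** For $t>0$, the *blocks* at level $t$ are the node sets of the components, other than single nodes, of the forest $\{e\in T:\bar r_e\ge t\}$. *Layer* $t$ has capacity $c^t_{uv}=1/(|B|-1)$ if $u,v$ lie in the same block $B$ at level $t$, and $c^t_{uv}=0$ otherwise.

By induction on the passes of Step 2, the links of the chosen component have all been reduced by the same amount $s$, and its node set is a block exactly for $s<t\le s+\delta$. Every block is chosen once. Hence
$$
c_{uv}=\int_0^\infty c^t_{uv}\,dt.\tag{2}
$$
Flows that are feasible layer by layer therefore integrate to a feasible flow in $\tilde G$. All our integrands are step functions, so the integrals are finite sums.

**Definition 3.** The *height* of a link $e=ij$ is
$$
h(e)=\min_{g\in P(e)}\bar r_g .
$$
The nodes $i,j$ lie in a common block $B$ at level $t$ exactly when $t\le h(e)$. The *fan* of $e$ at such a level sends $1/(|B|-1)$ along $ij$ and along each path $ivj$ with $v\in B\setminus\{i,j\}$.

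These $|B|-1$ paths are link-disjoint, so a fan is a flow of value one that is feasible in its layer.

### 2.3. An example

Let $V=\{1,\dots,n\}$ with $n\ge4$. Set
$$
r_{12}=7,\qquad r_{13}=r_{14}=4,\qquad r_{34}=3,\qquad r_{1v}=1\quad(v\ge5),
$$
and let all other requirements be zero. The unique maximum spanning tree is the star centred at node 1. Step 1 gives $\bar r_{12}=\bar r_{13}=\bar r_{14}=7$ and $\bar r_{1v}=1$ for $v\ge5$. Step 2 puts capacity $1/(n-1)$ on every link, and a further $6/3=2$ on each link inside $\{1,2,3,4\}$.

Suppose that the tree link $12$ and the non-tree link $34$ fail. Then $7+3=10$ units must cross between $\{2,3\}$ and the other nodes. The capacity of this cut is only
$$
4\cdot2+\frac{2(n-2)}{n-1}<10 .
$$
Thus Theorem 2 of [4] fails, even if paths of any length are allowed.

The error lies in Sub-case iv of its proof, which asserts that the non-tree requirement can avoid the four links joining an end of one failed link to an end of the other. Here the direct and two-link paths from 3 to 4 that avoid these links provide only $2+(n-3)/(n-1)<3$.

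## 3. Feasibility of the protection network

### 3.1. Both failed links outside the tree

The first lemma is the observation behind Lemma 2 of [4].

**Lemma 1.** *If $f\notin T$, then $h(f)\ge2r_f$.*

**Proof.** Every $g\in P(f)$ has $r_g\ge r_f$, since otherwise exchanging $g$ for $f$ would give a heavier spanning tree. By (1), $\bar r_g\ge r_g+r_f\ge2r_f$. ∎

**Lemma 2.** *If $f\notin T$, $e\ne f$ and $h(e)\ge r_e+r_f$, then $\tilde G$ carries $e,f$.*

**Proof.** Use the fans of $f$ at the levels $0<t\le r_f$, and the fans of $e$ at the levels $r_f<t\le r_f+r_e$. They exist by Lemma 1 and the hypothesis, and no layer is used twice. ∎

**Theorem 1.** *The network $\tilde G$ carries any two links outside $T$.*

**Proof.** Name the links so that $r_e\ge r_f$. Then $h(e)\ge2r_e\ge r_e+r_f$ by Lemma 1, and Lemma 2 applies. ∎

### 3.2. One failed link in the tree

We now show that the obstruction in the example is the only one.

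**Definition 4.** A pair $e\in T$, $f\notin T$ is *deficient* if its ends can be named $e=ij$, $f=kl$ so that

(i) $\{i,j,k,l\}$ is a four-node block at some level, on which $T$ is the star $ij,ik,il$; and

(ii) the links leaving $\{j,k\}$ have total capacity less than $r_e+r_f$ in $\tilde G$.

**Theorem 2.** *The network $\tilde G$ carries a pair $e\in T$, $f\notin T$ if and only if the pair is not deficient.*

**Proof.** A deficient pair is not carried, because both requirements must cross the cut in (ii).

Now take a pair $e=ij\in T$, $f=kl\notin T$. If the links share an end or $e\in P(f)$, then $h(e)=\bar r_e\ge r_e+r_f$ by (1), and Lemma 2 applies. So assume that $Q=\{i,j,k,l\}$ has four nodes and $e\notin P(f)$.

Let $q$ be the highest level at which $Q$ lies within one block, with $q=0$ if there is none. Call this block $B_t$ for $0<t\le q$. Note that $q\le h(f)$.

Take all the fans of $e$ and of $f$, giving flows of values $h(e)$ and $h(f)$. Above level $q$ they never use the same block. At a level $t\le q$ the two fans share only the links $ik,il,jk,jl$. These are used only by the paths $ikj,ilj$ of $e$ and the paths $kil,kjl$ of $f$. Over the levels $t\le q$, each of these two pairs of paths carries
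$$
\sigma=\int_0^q\frac{2\,dt}{|B_t|-1}.
$$
At these levels, multiply the flow on the first pair by $\lambda\in[0,1]$ and the flow on the second by $1-\lambda$. Every layer is now feasible, and a total loss of $\sigma$ has been divided between $e$ and $f$ in any proportion we choose. The surpluses $h(e)-r_e$ and $h(f)-r_f$ are non-negative, so $\tilde G$ carries $e,f$ whenever
$$
\sigma\le\bigl(h(e)-r_e\bigr)+\bigl(h(f)-r_f\bigr).\tag{3}
$$

*Case a: $Q$ is not a block at any level.* Then every $B_t$ has at least five nodes. By Lemma 1,
$$
\sigma\le q/2\le h(f)/2\le h(f)-r_f,
$$
so (3) holds. (This is the count in inequality (5) of [4], applied to $B_t$ in place of $V$.)

*Case b: $Q$ is a block at some level.* The three tree links inside $Q$ include $e$ and the links of $P(f)$. This path has at least two links and omits $e$. We may therefore name the ends so that $P(f)=kil$ and $\bar r_{ik}\le\bar r_{il}$. In particular, (i) holds.

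Since $Q$ is a block, every tree link leaving $Q$ has a smaller value $\bar r$ than those inside it. Hence $j$ lies in a block exactly for $t\le\bar r_{ij}=h(e)$, and $k$ exactly for $t\le\bar r_{ik}=h(f)$. They lie in the same block exactly for $t\le\min\{\bar r_{ij},\bar r_{ik}\}=q$.

A node in a block has total incident capacity one in that layer. By (2), the capacity leaving $\{j,k\}$ is therefore
$$
h(e)+h(f)-2c_{jk}=h(e)+h(f)-\sigma .
$$
If the pair is not deficient, this is at least $r_e+r_f$, which is (3). ∎

## 4. Construction of $\tilde G^+$ from $\tilde G$

A deficient pair $e,f$ is not carried, so it falls under Case b and violates (3) by
$$
d=\sigma+r_e+r_f-h(e)-h(f)>0 .
$$
Form $\tilde G^+$ from $\tilde G$ by adding, for each deficient pair, this amount $d$ to the capacity of its non-tree link $f$. If there is no deficient pair, then $\tilde G^+=\tilde G$.

**Theorem 3.** *The network $\tilde G^+$ carries any two links that are not both in $T$. It differs from $\tilde G$ on at most $n/4$ links, and its total capacity is at most $13/12$ times that of $\tilde G$.*

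**Proof.** For a deficient pair, sending $d$ along the new direct capacity increases the surplus of $f$ by $d$, which restores (3). Theorems 1 and 2 cover the other pairs.

To count the deficient pairs, use the names of Case b. Lemma 2 forces $\bar r_e<r_e+r_f$. The non-tree links $jk$ and $jl$ share an end with $e$, so (1) gives $r_{jk},r_{jl}<r_{kl}$. Thus $f$ is the unique heaviest link between the leaves of the star, and $Q$ determines the pair. Any two blocks are nested or disjoint, so distinct four-node blocks are disjoint. Hence there are at most $n/4$ deficient pairs.

For each of them, $\sigma\le2q/3$ and the right-hand side of (3) is at least $h(f)/2\ge q/2$. So $d\le q/6$. Each node of $Q$ has incident capacity at least $q$ in $\tilde G$, and the total capacity is half the sum of the incident capacities. Summing over deficient pairs, $\tilde G$ has total capacity at least $\sum 2q\ge12\sum d$. ∎

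The last stage of the heuristic in [4], Procedure B, is a linear program that raises capacities until every pair of tree links is carried. It lowers no capacity. With $\tilde G^+$ as input, the program has the same size as before, and by Theorem 3 its output carries every pair of links. We do not decide whether Procedure B, started from $\tilde G$, always happens to repair the deficient pairs as well.

## 5. Conclusions

The feasibility of the Ouveysi–Wirth network rests on two routing rules. When a failed link has enough height, the two requirements use disjoint intervals of layers. Otherwise their fans overlap only on a four-cycle, and they divide the resulting loss. These rules prove the first theorem of [4] in full and determine exactly when the second holds. A small addition of direct capacity restores the second theorem for all requirement matrices, and with it the guarantee of the complete heuristic.

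## References

[1] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961) 551–570.

[2] R.J. Gibbens, F.P. Kelly, Dynamic routing in fully connected networks, IMA Journal of Mathematical Control and Information 7 (1990) 77–111.

[3] I. Ouveysi, A. Wirth, Fast heuristics for protection networks for dynamic routing, Journal of the Operational Research Society 50 (1999) 262–267.

[4] I. Ouveysi, A. Wirth, On design of a survivable network architecture for dynamic routing: Optimal solution strategy and an efficient heuristic, European Journal of Operational Research 117 (1999) 30–44.

[5] R. Hassin, A. Levin, Synthesis of 2-commodity flow networks, Mathematics of Operations Research 29 (2004), doi:10.1287/moor.1030.0075.

[6] S.N. Kabadi, R. Chandrasekaran, K.P.K. Nair, 2-commodity integer network synthesis problem, Algorithmic Operations Research 4 (2009) 117–132.
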